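# Nonparametric Estimation in the Cox Model from Finitely Many Covariate Histories

Claude

*Autonomous unpublished manuscript*

Estimation of a log relative risk with $m$ square integrable derivatives is studied when a scalar time dependent covariate follows one of finitely many piecewise smooth histories of nonzero speed. Comparisons between histories define maps of the covariate range. If these maps are generated by nonoverlapping contractions whose attractor has dimension $\delta$, the minimax integrated squared error is of order $n^{-2m/(2m+1)}+n^{-(2m-1+\delta)/2m}$, with a logarithmic factor at $\delta=1/(2m+1)$. The same exponent is attainable whenever two histories cross at unequal speeds at a value accessible from the whole range, $\delta$ now being a box dimension of the values linked to the crossing. Two suitable histories, or three suitable straight lines, give the usual nonparametric rate; two smooth increasing histories never do. In the generated designs with $0<\delta<1$ and $m\ge2$, penalized partial likelihood loses a power of $n$ for every nonrandom smoothing parameter $n^{-m}\ll\mu\le1$.

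*AMS subject classifications.* Primary 62G05; secondary 62N02, 62C20, 28A80, 37E05.

*Key words and phrases.* Cox model, cohomological equation, Hausdorff dimension, minimax rate, penalized partial likelihood, time dependent covariates.

## 1. Introduction

In the nonparametric form of the model of Cox (1972), a subject whose covariate has the value $x(t)$ at time $t$ fails at the rate

$$\lambda_0(t)\exp\{\theta_0(x(t))\},\qquad 0\le t\le1, \tag{1.1}$$

with neither factor specified. For a scalar covariate and $\theta_0$ in the Sobolev space $W_2^m$, $m>3/2$, O'Sullivan (1993) showed that penalized partial likelihood has integrated squared error $O_p(n^{-2m/(2m+1)})$. His Assumption A(iii) requires the covariate of a subject at risk to have a density bounded away from zero at every time. Any two covariate values can then be compared within one risk set.

Fixed covariates must take infinitely many values if a function is to be estimated. A moving covariate is different, because one history already passes through an interval of values. In accelerated life testing, for instance, all units are assigned to a few ramp or cyclic stress profiles [Nelson (1990)]. One history is useless, since its effect is absorbed by $\lambda_0$. This paper asks how many are needed, and what determines the accuracy that they give.

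### 1.1. *Definition of the designs and some assumptions*

**ASSUMPTION A (Measurement model).**

(i) There are $n$ iid subjects, each with a label $z\in\{1,\dots,K\}$, a failure time $T$ and a censoring time $C\le1$. We observe $z$, $T\wedge C$ and $1\{T\le C\}$. Given $z=k$, $T$ is independent of $C$ and has hazard (1.1) with $x=x_k$. The functions $P(z=k,C\ge t)$ are fixed, positive and Lipschitz on $[0,1]$.

(ii) The histories $x_1,\dots,x_K$ are known real functions. The period $[0,1]$ is divided into finitely many *stages*. On each closed stage, every $x_k$ extends to a $C^{m+2}$ function with nonvanishing derivative. The union $X$ of the ranges is an interval.

**ASSUMPTION B (Parameter space).** Let $m\ge1$ be an integer and $L>0$. The pair $(\theta_0,\lambda_0)$ belongs to the set $\mathcal F$ defined by

$$\int_X\theta_0=0,\qquad\|\theta_0\|_m\le L,\qquad|\log\lambda_0|\le L.$$

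Here $\|\cdot\|_m$ is the $W_2^m$ norm and $\|\cdot\|$ is the $L_2$ norm. The baseline hazard need only be measurable. The minimax risk is

$$R_n=\inf_{\hat\theta}\sup_{\mathcal F}E\|\hat\theta-\theta_0\|^2.$$

At time $t$ the data compare $\theta_0$ at the points $x_1(t),\dots,x_K(t)$. We call each map $x_{k'}\circ x_k^{-1}$, formed on one closed stage, a *link*. A *chain* is a composition of links, possibly empty, defined on a nondegenerate closed interval. An interval $V$ is *accessible* if $X$ is a finite union of intervals each of which is mapped into $V$ by a chain.

A *contracting family* on a closed interval $V$ is a set of chains $\gamma_1,\dots,\gamma_q:V\to V$, $q\ge1$, such that $\sup|\gamma_i'|<1$ and the images have disjoint interiors. Its *dimension* $\delta\in[0,1]$ is the Hausdorff dimension of its attractor, the nonempty compact set $\Lambda=\bigcup_i\gamma_i\Lambda$. The family *generates the design* if $V=X$ and every link is a restriction of some $\gamma_i\circ\gamma_j^{-1}$, $0\le i,j\le q$, where $\gamma_0$ is the identity. This happens, for example, when there is one stage, one history sweeps $X$, and the others move more slowly over nonoverlapping ranges.

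The next condition is used only for Theorem 2.

**ASSUMPTION C (Crossing).** At some time interior to a stage, two histories take the same value $x_*$ with different absolute speeds. Every interval centered at $x_*$ is accessible.

Let $O_\varepsilon$ be the set of values reached from $x_*$ by finitely many moves $x_k(t)\mapsto x_{k'}(t)$, with each $t$ at least $\varepsilon$ from the ends of the stages. Let $\delta_*$ be the supremum over $\varepsilon>0$ of the upper box dimension of $O_\varepsilon$.

### 1.2. *Asymptotic convergence results*

Put

$$r_n(\delta)=\begin{cases}n^{-2m/(2m+1)},&\delta>1/(2m+1),\\ (n/\log n)^{-2m/(2m+1)},&\delta=1/(2m+1),\\ n^{-(2m-1+\delta)/2m},&\delta<1/(2m+1).\end{cases}$$

The letters $c$ and $M$ denote positive constants that do not depend on $n$ or on the element of $\mathcal F$. They may change from line to line, and $n$ is always taken sufficiently large.

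**THEOREM 1.** *Under Assumptions A and B, $R_n\ge cn^{-2m/(2m+1)}$, and the following hold.*

(i) *If an accessible interval carries a contracting family of dimension $\delta$, then $R_n\le Mr_n(\delta)$.*

(ii) *If a contracting family of dimension $\delta$ generates the design, then $R_n\asymp r_n(\delta)$.*

(iii) *If there is one stage, $K=2$ and both histories increase, then $R_n\ge cn^{-(2m-1)/2m}$.*

**THEOREM 2.** *Let Assumptions A, B and C hold. If $\delta_*>1/(2m+1)$, and in particular if some $O_\varepsilon$ is dense in an interval, then $R_n\asymp n^{-2m/(2m+1)}$. Otherwise*

$$R_n\le n^{-(2m-1+\delta_*)/2m+o(1)}.$$

Let $n\bar y_k(t)$ and $n\bar N_k(t)$ count the subjects of group $k$ who are at risk at $t$ and who have been seen to fail by $t$. With $\bar N=\sum_k\bar N_k$, put

$$l_n(\theta)=\int_0^1\log\Big[\sum_k\bar y_ke^{\theta\circ x_k}\Big]d\bar N-\sum_k\int_0^1\theta\circ x_k\,d\bar N_k.$$

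The penalized partial likelihood estimator $\theta_{n\mu}$ minimizes $l_n(\theta)+\frac\mu2\|\theta^{(m)}\|^2$ over the space $\Theta$ of functions in $W_2^m(X)$ with integral zero. It may be defined arbitrarily when there is no unique minimizer.

**THEOREM 3.** *In the setting of Theorem 1(ii), let $0<\delta<1$ and $m\ge2$. For any nonrandom $\mu_n\le1$ with $n^m\mu_n\to\infty$,*

$$\sup_{\mathcal F}E\|\theta_{n\mu_n}-\theta_0\|^2\ge cn^{-(2m-1+\delta)/(2m+\delta)}.$$

*The right side exceeds $R_n$ by a positive power of $n$.*

PROOF OF THEOREMS 1–3. Theorem 1 combines Theorems 3.1 and 3.3. Theorem 2 follows from Theorem 1 and Theorem A.1. Theorem 3 is proved in Section 3.3. □

### 1.3. *Discussion and outline*

Consider the three straight lines

$$x_1(t)=t,\qquad x_2(t)=\tfrac14+b(t-\tfrac14),\qquad x_3(t)=\tfrac34+b(t-\tfrac34),\qquad0<b<1.$$

For $b\le1/3$, the maps $x_2,x_3$ generate the design and $\delta=\log2/\log(1/b)$. For $1/3<b<1/2$ they are a contracting family on the accessible interval $[1/4,3/4]$. For $b\ge1/2$ the values linked to $x_*=1/4$ are dense in that interval, and Theorem 2 applies. The usual rate therefore holds exactly when $b>2^{-(2m+1)}$. With $m=2$, three lines give $n^{-4/5}$ if and only if $b>1/32$. For $b<1/3$ we have $\delta_*=\delta$, so the exponent in Theorem 2 cannot be improved as a function of $\delta_*$.

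Two histories are enough if one may turn. Let $x_1$ run back and forth across $X$, making $q\ge2$ full sweeps at constant speed. Let $x_2$ be a ramp inside $X$ whose speed is $b\le1/q$ times as large. This design is generated by a family of dimension $\log q/\log(1/b)$, and the usual rate holds exactly when $b>q^{-(2m+1)}$. The least number of histories giving the usual rate is thus two, and among smooth increasing histories it is three.

The elbow arises as follows. Take a bump of height $\sigma$ and copy it along all chains down to scale $h$. The copies cancel in every comparison, except on about $h^{-\delta}$ intervals of length $h$. The information about the perturbation is of order $n\sigma^2h^{1-\delta}$, and its squared Sobolev norm is of order $\sigma^2h^{1-\delta-2m}$. Setting both equal to one gives $\sigma^2=n^{-(2m-1+\delta)/2m}$.

Rates for nonparametric relative risks were obtained after O'Sullivan (1993) by Fan, Gijbels and King (1997), Huang, Kooperberg, Stone and Truong (2000), Linton, Nielsen and van de Geer (2003) and Chen, Guo, Sun and Wang (2010). Underwood et al. (2025) prove rate optimality of penalized partial likelihood in reproducing kernel spaces. These papers treat fixed covariates or covariates with a density at each time. We know of no earlier rates for the designs above. The perturbation just described violates the equivalence between the information and the $L_2$ norm, inequality (2.10) of O'Sullivan (1993). Theorem 1 shows that his rate can survive the loss of that inequality. Theorem 3, whose range of $\mu$ contains his, shows that his estimator then need not attain it.

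Parallel straight histories have translations as links and admit no contracting family. They resemble boxcar deconvolution, where rates depend on Diophantine approximation [Johnstone and Raimondo (2004), Pensky and Sapatinas (2011)], and are not considered further. Our upper bounds involve no arithmetic condition. They use knowledge of $m$, and we do not claim that the second bound in Theorem 2 is sharp for each individual design.

Recovering $\theta$ from $\theta-\theta\circ\gamma$ is the cohomological equation of dynamics [Livšic (1972)], and its solution by a transfer operator series is standard. The binning in Lemma 2.1 is in the spirit of Brown et al. (2010). Theorem A.1 uses the distortion argument of Schwartz (1963) and Sacksteder (1965), and cross-ratio estimates as in de Melo and van Strien (1993). Extracting Cantor subsystems from an orbit follows an idea of Bishop and Jones (1997); see He, Jiao and Xu (2023) for related results on groups of circle diffeomorphisms.

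Section 2 reduces the data to noisy differences and bounds their inverse. Section 3 contains the risk bounds. The Appendix constructs contracting families from a crossing and linearizes $\theta_{n\mu}$.

## 2. Theoretical framework

Assumptions A and B hold from now on. Define

$$A_k\phi=\phi\circ x_k-\phi\circ x_1,\qquad Q(\phi)=\sum_k\|A_k\phi\|^2.$$

Since the speeds are bounded away from zero, $Q(\phi)\le M\|\phi\|^2$.

We use orthonormal wavelets of class $C^{2m}$ on an interval, with at least $m+1$ vanishing moments [Cohen, Daubechies and Vial (1993)]. The projections $\Delta_j$, $j\ge0$, on the successive levels sum to the identity, have rank at most $M2^j$, and satisfy

$$\|(\Delta_jf)'\|\le M2^j\|\Delta_jf\|,\qquad\sum_j2^{2mj}\|\Delta_jf\|^2\asymp\|f\|_m^2. \tag{2.1}$$

Write $S_j=\Delta_0+\dots+\Delta_j$.

### 2.1. *Estimation of differences along a chain*

**LEMMA 2.1.** *Fix a chain $\gamma$ and put $g=\theta_0-\theta_0\circ\gamma$ on its domain. Then $\|\phi-\phi\circ\gamma\|^2\le MQ(\phi)$ for all $\phi$, and there is a statistic $Z$ such that*

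$$E\langle Z-g,f\rangle^2\le Mn^{-1}\|f\|^2\quad\text{for all }f\in L_2. \tag{2.2}$$

PROOF. For a link $\gamma=x_{k'}\circ x_k^{-1}$ we have $\phi-\phi\circ\gamma=(A_k\phi-A_{k'}\phi)\circ x_k^{-1}$. By telescoping, the difference along any fixed chain is the image of $(A_k\phi)_k$ under a bounded operator between $L_2$ spaces. This proves the first claim and reduces (2.2) to the case $g=A_k\theta_0$.

Divide each stage into bins $I$ of length comparable to $n^{-1/2}$, and let $[f]$ denote the binwise average of $f$. Put $\alpha_k=\lambda_0e^{\theta_0\circ x_k}$ and $\pi_k=E\bar y_k$. Both are bounded away from zero and infinity, and $\pi_k$ is uniformly Lipschitz. On $I$, let $u=\bar N_k(I)/|I|$ and $v=[\bar y_k]$, so that $Eu=[\pi_k\alpha_k]$ and $Ev=[\pi_k]$. If $2c_1$ is a lower bound for these means, set

$$Y_k=\log(u\vee c_1)-\log(v\vee c_1).$$

Then

$$Y_k=\log\frac{Eu}{Ev}+\frac{u-Eu}{Eu}+O\big((u-Eu)^2+|v-Ev|\big).$$

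The remainder has second moment $O(n^{-1})$, because the binomial fourth moment gives $E(u-Eu)^4\le M(n|I|)^{-2}$. Also, on $I$,

$$\log\frac{Eu}{Ev}=\log[\lambda_0]+\theta_0\circ x_k+O\Big(|I|+\int_I|(\theta_0\circ x_k)'|\Big),$$

and this remainder has squared $L_2[0,1]$ norm $O(n^{-1})$.

Finally, $\langle(u-Eu)/Eu,f\rangle$ is the centered version of $\int([f]/Eu)\,d\bar N_k$. This is an average of $n$ iid variables with second moment at most $M\|f\|^2$. The term $\log[\lambda_0]$ cancels in $Z=Y_k-Y_1$, which therefore satisfies (2.2). □

It follows that for an operator $B$ of finite rank,

$$E\|B(Z-g)\|^2\le Mn^{-1}\operatorname{rank}(B)\|B\|^2. \tag{2.3}$$

### 2.2. *Distortion and a representation for the relative risk*

**LEMMA 2.2.** *Fix a closed interval $I$ and a finite set of chains. Let $G_j=g_j\circ\dots\circ g_1$, $0\le j\le N$, be compositions of these chains defined on $I$, with $\sum_j|G_jI|\le M_0$. Then, with constants independent of $N$ and of the composition,*

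$$|G_N'|\asymp|G_NI|,\qquad\|\psi\circ G_N^{-1}\|_m^2\le M|G_NI|^{1-2m}\|\psi\|_m^2.$$

PROOF. We have

$$\log|G_N'|=\sum_{j<N}(\log|g_{j+1}'|)\circ G_j.$$

The oscillation of the right side is at most $MM_0$, which gives the first claim. Suppose $|G_j^{(i)}|\le M|G_jI|$ for all $j$ and $1\le i\le r<m$. Then the first $r$ derivatives of the right side are bounded, so the same estimate holds for $i=r+1$. After $G_NI$ is rescaled to unit length, $G_N$ and its inverse are therefore bounded in $C^m$. The second claim follows by a change of variables. □

Fix a contracting family of dimension $\delta$ on $V$. For a word $w=i_1\cdots i_N$, possibly empty, put $\gamma_w=\gamma_{i_1}\circ\dots\circ\gamma_{i_N}$ and $\ell_w=|\gamma_wV|/|V|$. These lengths decrease geometrically, so Lemma 2.2 gives $|\gamma_w'|\asymp\ell_w$ and $\ell_{ww'}\asymp\ell_w\ell_{w'}$.

We need one classical result. There is a shift invariant probability measure on $\{1,\dots,q\}^{\mathbb N}$ whose cylinder probabilities satisfy

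$$p_w\asymp\ell_w^\delta,\qquad\sum_ip_{iw}=p_w. \tag{2.4}$$

It is the Gibbs measure for the potential $\delta\log|\gamma_i'|$ [Bowen (1975), Chapter 1], whose pressure is zero by Bowen's dimension formula [Bowen (1979), Mauldin and Urbański (1996)]. For $q=1$, take $\delta=0$ and $p_w=1$.

Let $\mathcal W_h=\{w:h/2<\ell_w\le h\}$. An infinite word has at most $M$ prefixes in $\mathcal W_h$, and two intervals $\gamma_wV$ overlap only if one word is a prefix of the other. Hence

$$\sum_{w\in\mathcal W_h}p_w\le M,\qquad\#\mathcal W_h\le Mh^{-\delta},\qquad\sum_{w\in\mathcal W_h}1_{\gamma_wV}\le M\ \text{ a.e.} \tag{2.5}$$

Let $P$ subtract from a function its mean on $V$, and define

$$T_if=\sum_wp_{iw}P(f\circ\gamma_w).$$

Functions in $W_2^1$ are Hölder continuous of order $1/2$. The series therefore converges uniformly, and $T_i$ is bounded from $W_2^1$ to $L_\infty$. By (2.4),

$$\phi-\sum_{|w|=N}p_w\,\phi\circ\gamma_w=\sum_{|w|<N}\sum_ip_{iw}(\phi-\phi\circ\gamma_i)\circ\gamma_w.$$

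Applying $P$ and letting $N\to\infty$ gives

$$P\phi=\sum_iT_i(\phi-\phi\circ\gamma_i),\qquad\phi\in W_2^1(V). \tag{2.6}$$

### 2.3. *Bounds on the inverse*

Put $\beta=(1-\delta)/2$. For $a\ge0$, let $H_a$ be the projection on the $2^a$ Haar functions of level $a$ on $V$. Then $\sum_aH_a=P$ and $\|H_af\|\le M2^{-a}\|f'\|$.

**LEMMA 2.3.** *If $\delta<1$, then*

$$\|H_aT_i\Delta_j\|\le\begin{cases}M2^{\beta(j-a)},&j\ge a,\\M2^{j-a},&j\le a.\end{cases}$$

*If $\delta=1$, the bounds hold with $\delta$ replaced by $1/2$.*

PROOF. Let $B_hf=\sum_{w\in\mathcal W_h}p_{iw}f\circ\gamma_w$. The Cauchy–Schwarz inequality, (2.4) and (2.5) give

$$\|B_hf\|^2\le M\sum_{w\in\mathcal W_h}p_w\|f\circ\gamma_w\|^2\le Mh^{\delta-1}\|f\|^2.$$

In the same way, $\|(B_hf)'\|^2\le Mh^{\delta+1}\|f'\|^2$. Both inequalities remain true if $\delta$ is decreased. Summing over $h=2^{-v}$ and using (2.1),

$$\|H_aT_i\Delta_j\|\le M\sum_{v\ge0}2^{\beta v}\min(1,2^{j-a-v}).$$

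Since $0<\beta\le1/2$, this has the stated order. □

**LEMMA 2.4.** *If the family generates the design and $\delta<1$, then for $\phi\in\Theta$ and $\nu\ge1$,*

$$\|\phi\|^2\le M\nu^{1-\delta}\{Q(\phi)+\nu^{-2m}\|\phi^{(m)}\|^2\}.$$

PROOF. Summing Lemma 2.3 over $a$ gives $\|T_i\Delta_j\|\le M2^{\beta j}$. Expand $\phi-\phi\circ\gamma_i$ in (2.6) into wavelet levels and split the sum at $2^j=\nu$. By Lemma 2.1 and (2.1),

$$\|\phi\|\le M\nu^\beta\{Q(\phi)^{1/2}+\nu^{-m}(\|\phi\|+\|\phi^{(m)}\|)\}.$$

For $\nu$ at least some constant $\nu_0$, the term $\|\phi\|$ on the right can be absorbed. Smaller $\nu$ are covered by the case $\nu=\nu_0$. □

## 3. Error analysis

Put $\tau=\{1-(2m+1)\delta\}/2m$. Let $\bar a$ be the largest integer with $2^{(2m+1)\bar a}\le n$, except that $n$ is replaced by $n/\log n$ when $\tau=0$. In all three cases,

$$r_n(\delta)\asymp\frac{2^{\bar a}}n\sum_{a=0}^{\bar a}2^{\tau(\bar a-a)}\asymp2^{-2m\bar a}\max(1,2^{\tau\bar a}). \tag{3.1}$$

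### 3.1. *An upper bound*

The estimator inverts (2.6) with a separate bandwidth for each Haar level. The coarsest features of $\theta_0$ are estimated from the least smoothed data.

**THEOREM 3.1 (Attainable error).** *If an accessible interval $V$ carries a contracting family of dimension $\delta$, then $R_n\le Mr_n(\delta)$.*

PROOF. If $\delta=1$, replace it by $1/2$, which does not change $r_n(\delta)$. Let $Z_i$ be the statistic of Lemma 2.1 for $g_i=\theta_0-\theta_0\circ\gamma_i$. Define

$$\hat\theta_V=\sum_i\sum_{a\ge0}H_aT_iS_{j(a)}Z_i,\qquad j(a)=\bar a+\lceil(\bar a-a)_+/2m\rceil.$$

We compare this with $P\theta_0=\sum_iT_ig_i$, treating each $i$ separately and dropping the subscript. Errors at different Haar levels are orthogonal. For $a\le\bar a$,

$$2^{2\beta(j(a)-a)}\asymp2^{(1+\tau)(\bar a-a)},\qquad2^{-2mj(a)}\asymp2^{-2m\bar a}2^{-(\bar a-a)}. \tag{3.2}$$

By (2.3), Lemma 2.3 and (3.2), the stochastic error satisfies

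$$\sum_aE\|H_aTS_{j(a)}(Z-g)\|^2\le\frac Mn\Big\{\sum_{a\le\bar a}2^a2^{(1+\tau)(\bar a-a)}+\sum_{a>\bar a}2^a2^{2(\bar a-a)}\Big\}\le Mr_n(\delta).$$

For the systematic error, put $e_j=2^{mj}\|\Delta_jg\|$ and $e_j^*=\sum_{j'}2^{-|j-j'|/2}e_{j'}$. Since $\|g\|_m\le M$, we have $\sum_j(e_j^*)^2\le M$. Sum the bounds of Lemma 2.3 over $j>j(a)$ and use $m-\beta\ge1/2$. This gives

$$\|H_aT(g-S_{j(a)}g)\|\le\begin{cases}M2^{\beta(j(a)-a)-mj(a)}e^*_{j(a)},&a\le\bar a,\\M2^{-m\bar a}e_a^*,&a>\bar a.\end{cases}$$

On $a\le\bar a$, the function $j(a)$ takes each value at most $2m$ times. By (3.2), the sum of the squares is at most $M2^{-2m\bar a}\max(1,2^{\tau\bar a})$. Thus $E\|\hat\theta_V-P\theta_0\|^2\le Mr_n(\delta)$.

Now partition $X$ into finitely many intervals, each with a chain $\gamma$ into $V$. On such an interval use $\hat\theta_V\circ\gamma+S_{\bar a}Z$, where $Z$ is the statistic of Lemma 2.1 for $\gamma$. The second term estimates $\theta_0-\theta_0\circ\gamma$ with risk at most $M(2^{\bar a}/n+2^{-2m\bar a})$. We obtain an estimator on $X$ of $\theta_0$ minus its mean on $V$, with risk at most $Mr_n(\delta)$. Centering it on $X$ completes the proof. □

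### 3.2. *Lower bounds*

**LEMMA 3.2.** *Let $\psi_1,\dots,\psi_N$ be orthonormal with integral zero. Suppose $f_1,\dots,f_N$ satisfy $\langle f_i,\psi_j\rangle=\sigma_i1\{i=j\}$, $nQ(f_i)\le M$, and $\|\sum_i\pm f_i\|_m\le M$ for all choices of sign. Then $R_n\ge c\sum_i\sigma_i^2$.*

PROOF. For $\zeta\in\{-1,1\}^N$, let $\theta_\zeta$ be the centered version of $\varepsilon\sum_i\zeta_if_i$, and let $\lambda_\zeta=\exp(-\theta_\zeta\circ x_1)$. These pairs belong to $\mathcal F$ for a small fixed $\varepsilon$, and the log hazard in group $k$ is $A_k\theta_\zeta$. Changing $\zeta_i$ changes it by the bounded function $u_k=\pm2\varepsilon A_kf_i$. The Kullback–Leibler divergence between the two laws is

$$n\sum_k\int_0^1\pi_k\alpha_k(e^{u_k}-1-u_k)\,dt\le M\varepsilon^2nQ(f_i)\le M\varepsilon^2.$$

Also $\langle\theta_\zeta,\psi_i\rangle=\varepsilon\zeta_i\sigma_i$. Bessel's inequality and Assouad's lemma [Tsybakov (2009), Theorem 2.12] give the result. □

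**THEOREM 3.3 (Unavoidable error).** *The lower bounds of Theorem 1 hold.*

PROOF. For the bound $cn^{-2m/(2m+1)}$, apply Lemma 3.2 to the wavelets $\psi_i$ of a level $a$ with $2^a\asymp n^{1/(2m+1)}$, taking $f_i=n^{-1/2}\psi_i$. This settles (ii) when $\tau<0$.

*Generated designs.* Let $\delta<1$. The images $\gamma_iX$ then do not cover $X$, so some closed interval $G$ interior to $X$ misses all of them. The intervals $\gamma_wG$ are pairwise disjoint. For $\psi$ supported in $G$ and $h\le1$, define

$$\Phi_h\psi=\sum_{w:\ell_w\ge h}\psi\circ\gamma_w^{-1},$$

each term being extended by zero. In $\Phi_h\psi-(\Phi_h\psi)\circ\gamma_i$, all terms cancel except those with $\ell_{iw}<h\le\ell_w$. These have $\ell_w\asymp h$. Because the family generates the design, $Q(\phi)\le M\sum_i\|\phi-\phi\circ\gamma_i\|^2$. From (2.5) we get

$$Q(\Phi_h\psi)\le Mh^{1-\delta}\|\psi\|^2,\qquad\sum_{w:\ell_w\ge h}\ell_w^{1-2m}\le Mh^{1-2m-\delta}. \tag{3.3}$$

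For each level $a\ge a_0$ there are of order $2^a$ wavelets $\psi_{ai}$ supported in $G$. Let $\mathcal A=\{a_0\}$ if $\tau>0$, and $\mathcal A=\{a_0,\dots,\bar a\}$ if $\tau=0$. For $a\in\mathcal A$ put

$$h_a=2^{-(\bar a-a)(2m+1)/2m},\qquad\sigma_a^2=n^{-1}h_a^{\delta-1},\qquad f_{ai}=\sigma_a\Phi_{h_a}\psi_{ai}.$$

Then $f_{ai}=\sigma_a\psi_{ai}$ on $G$, and $nQ(f_{ai})\le M$. Apply Lemma 2.2 and (2.1) on each $\gamma_wG$, and then (3.3):

$$\Big\|\sum_{a,i}\pm f_{ai}\Big\|_m^2\le M\sum_w\ell_w^{1-2m}\sum_{a\in\mathcal A:\,h_a\le\ell_w}\sigma_a^22^{(2m+1)a}\le M\,\#\mathcal A\,\frac{2^{(2m+1)\bar a}}n\le M.$$

Lemma 3.2 and (3.1) give

$$R_n\ge c\sum_{a\in\mathcal A}2^a\sigma_a^2=\frac{c\,2^{\bar a}}n\sum_{a\in\mathcal A}2^{\tau(\bar a-a)}\ge cr_n(\delta).$$

*Two increasing histories.* If $x_1=x_2$, then $Q=0$ and $R_n\ge c$. Otherwise let $\gamma=x_2\circ x_1^{-1}$. The orbits of the endpoints of its domain and range are monotone sequences, so their closure is countable. Choose a closed interval $G$ in the domain that misses this closure and is disjoint from $\gamma G$. Each iterate $\gamma^i$, $i\in\mathbb Z$, is then defined on all of $G$ or nowhere on it. The images that exist are disjoint; call their lengths $\ell_i$.

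Fix a wavelet $\psi$ supported in $G$, and put $\phi=\sum_ib_i\,\psi\circ\gamma^{-i}$ with $b_0=1$. By Lemma 2.2,

$$Q(\phi)\le M\sum_i\ell_i(b_{i+1}-b_i)^2,\qquad\|\phi\|_m^2\le M\sum_ib_i^2\ell_i^{1-2m},$$

where the first sum is over consecutive images that both exist.

Let $h=n^{-1/2m}$, and let $i_0\ge1$ be the first index with $\sum_{i=0}^{i_0}\ell_i^{1-2m}>h^{1-2m}$. If there is none, take $b_i=1$ for $i\ge0$. Otherwise $\ell_i\ge h$ for $0\le i<i_0$, and $\ell_{i_0}\asymp\ell_{i_0-1}$. Hence

$$W=\sum_{0\le i<i_0}\ell_i^{-1}\ge h^{2m-2}\sum_{0\le i<i_0}\ell_i^{1-2m}\ge c/h.$$

Take $b_{i+1}=b_i-1/(W\ell_i)$ for $0\le i<i_0$, and $b_i=0$ for $i\ge i_0$. Treat negative indices in the same way. Then $Q(\phi)\le Mh$ and $\|\phi\|_m^2\le Mh^{1-2m}=Mnh$. Lemma 3.2 with the single function $(nh)^{-1/2}\phi$ gives $R_n\ge c/(nh)$, which is (iii). □

### 3.3. *The penalized partial likelihood estimator*

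PROOF OF THEOREM 3. Write $\mu=\mu_n$, $\nu=\mu^{-1/2m}$ and $\nu_*=n^{1/(2m+\delta)}$. The bound to be proved is $c\nu_*/n$. We use the notation and conclusion of Lemma A.2, and the interval $G$ in the definition of $\Phi_h$. By splitting the sequence of sample sizes, it suffices to treat two cases.

*Case 1: $\nu\ge\nu_*$.* Take $\theta_0=0$ and $\lambda_0=1$. Let $\psi_i$ be the wavelets supported in $G$ at a level $a$ with $2^a\asymp\nu$. For $\phi$ in their span, $|\phi|_\mu\le M\|\phi\|$. Integrating by parts $m$ times shows that the left side of (A.4) is at most $M\|\theta_{n\mu}\|\|\phi\|$ in absolute value. Since $\nu^2/n\to0$,

$$\sum_i\xi(\psi_i)^2\le M\|\theta_{n\mu}\|^2+o_p(\nu/n). \tag{3.4}$$

We have $\psi_i\circ\gamma_1=0$, so $Q(\psi_i)\ge c$ by Lemma 2.1. The predictable variation of $\xi(\psi_i)$ is

$$n^{-1}\int_0^1\sum_k\bar y_k\Big(A_k\psi_i-\sum_{k'}v_{k'}A_{k'}\psi_i\Big)^2dt.$$

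It is at most $M/n$ and has expectation at least $c/n$. The jumps are at most $M\nu^{1/2}/n$, so the Burkholder–Rosenthal inequality gives $E\xi(\psi_i)^4\le M/n^2$. By the Paley–Zygmund inequality, the left side of (3.4) exceeds $c\nu/n$ with probability bounded away from zero. The risk is therefore at least $c\nu/n\ge c\nu_*/n$.

*Case 2: $\nu\le\nu_*$.* Fix one wavelet $\psi$ supported in $G$, and put $h=\varepsilon/\nu_*$ and $\sigma=c_2h^{m-\beta}$. Let $\theta_0$ be the centered version of $\sigma\Phi_h\psi$, and let $\lambda_0=\exp(-\theta_0\circ x_1)$. By (3.3) and Lemma 2.2, this pair lies in $\mathcal F$ for a small $c_2$ independent of $\varepsilon$, and $Q(\theta_0)\le Mh^{2m}$.

Let $\phi_*\in\Theta$ represent the functional $\langle\cdot,\psi\rangle$ in the inner product on the left of (A.4). It is nonrandom, and $|\phi_*|_\mu\le M\nu_*^\beta$ by Lemma 2.4. Thus (A.4) gives

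$$|\langle\theta_{n\mu},\psi\rangle|\le M\nu_*^\beta\big\{h^m+O_p(n^{-1/2}+\nu_*^{3/2-2m-\delta})\big\}.$$

The random term is $o_p(h^m)$ because $\delta>0$ and $m\ge2$. The right side is therefore $\{M\varepsilon^\beta+o_p(1)\}\sigma$. For a small fixed $\varepsilon$, it is below $\sigma/2$ with probability tending to one. But $\langle\theta_0,\psi\rangle=\sigma$, so the risk is at least $c\sigma^2\asymp\nu_*/n$.

Finally, for $0<\delta<1$ the number $1/(2m+\delta)$ exceeds both $1/(2m+1)$ and $(1-\delta)/2m$. This gives the comparison with $R_n$. □

## APPENDIX

### Contracting families from a crossing

The chains leading to points of $O_\varepsilon$ need not contract, and may be defined only on very short intervals. The first result shows that enough of them can nevertheless be controlled.

**THEOREM A.1.** *Under Assumptions A(ii) and C, an accessible interval carries a contracting family. For each $0<s<\delta_*$, the family can be chosen with dimension at least $s$.*

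PROOF. The crossing gives a link $g_*$ with $g_*(x_*)=x_*$ and $|g_*'(x_*)|<1$. Let $V$ be a closed interval centered at $x_*$, of length at most $1/2$, on which $|g_*'|<1$. It is accessible, and $\{g_*\}$ is a contracting family on it. For the second claim, choose a small $\varepsilon$ such that $O_\varepsilon$ has upper box dimension greater than $s$. Note that $s<1$.

*Step 1: Trimming the stages.* Let $O=\bigcup_{\varepsilon'>0}O_{\varepsilon'}$. At a time $t$ interior to a stage, either all the values $x_k(t)$ belong to $O$ or none does. Move each end of each stage inward by less than $\varepsilon$. Move it to a time whose values are in $O$ if there is one, and by $\varepsilon/2$ otherwise. Call the values of the histories at the new ends *cut values*. For some $\varepsilon_0>0$, each cut value is either in $O$ or at distance at least $\varepsilon_0$ from $O$.

Call $x_*$ and the cut values in $O$ *roots*. Let $O'$ be the set reached from the roots by moves within the trimmed stages, so that $O_\varepsilon\subset O'\subset O$. The *depth* of a point of $O'$ is the least number of moves needed. There are finitely many points of each depth.

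For $y$ of positive depth, let $I(y)=(y-\rho^-,y+\rho^+)$ be the largest open interval about $y$ containing no cut value and no point of smaller depth. Put

$$\rho(y)=\min(\rho^-,\rho^+),\qquad\omega(y)=1/\rho^-+1/\rho^+\asymp1/\rho(y).$$

Fix a shortest path $z_0,\dots,z_N=y$ from the roots, with $z_{j+1}=g_j(z_j)$ for trimmed links $g_j$. Then $z_j$ has depth $j$. Put $d_j=\prod_{i<j}|g_i'(z_i)|$.

*Step 2: A cross-ratio bound.* We claim that, uniformly in $y$,

$$d_j/\rho(z_j)\le Md_N/\rho(y),\qquad1\le j\le N. \tag{A.1}$$

Let $1\le j<N$ and $I(z_j)=(u,v)$. This interval contains no cut value, so $[u,v]$ lies in the trimmed domain of $g_j$. Put

$$\tilde\omega=|g_j(u)-z_{j+1}|^{-1}+|g_j(v)-z_{j+1}|^{-1},\qquad a_j=(z_j-u)(v-z_j).$$

The function $F(x,x')=\log|\{g_j(x)-g_j(x')\}/(x-x')|$ is $C^2$ because $g_j$ is $C^3$. Therefore

$$\log\frac{\tilde\omega\,|g_j'(z_j)|}{\omega(z_j)}=F(u,v)+F(z_j,z_j)-F(u,z_j)-F(z_j,v)\ge-Ma_j.$$

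If $u$ and $v$ both have depth less than $j$, their images have depth at most $j$, and $\omega(z_{j+1})\ge\tilde\omega$. Any other endpoint is a cut value at distance at least $\varepsilon_0$ from $z_j$, and contributes at most $M$ to $\tilde\omega$. When such an endpoint occurs, $\omega(z_{j+1})\ge\max(\tilde\omega-M,c)$, which is at least $\tilde\omega e^{-M/\tilde\omega}$ for a larger $M$. In that case also $1/\tilde\omega\le M\rho(z_j)\le Ma_j$. So in both cases

$$\omega(z_{j+1})d_{j+1}\ge e^{-Ma_j}\,\omega(z_j)d_j.$$

Now $a_j$ is the area of the rectangle $(u,z_j)\times(z_j,v)$. These rectangles are disjoint, since a common point of those with indices $i<j$ would put $z_i$ in $I(z_j)$. Hence $\sum_ja_j\le|X|^2$, and (A.1) follows.

*Step 3: Copies of $V$.* Call a point *$r$-good* if it equals $\gamma(x_*)$ for a chain $\gamma$ on $V$ with $c_0r\le|\gamma'|\le r$. Put

$$r_j=\kappa d_j\Big/\sum_{i=1}^Nd_i,\qquad0\le j\le N.$$

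We claim that for small constants $c_0$ and $\kappa$, independent of the path,

$$z_j\text{ is }r\text{-good for every }r\le r_j. \tag{A.2}$$

Each untrimmed link is defined on a fixed neighborhood of its trimmed domain, and $\sum_{j=0}^Nr_j\le M\kappa$. By induction, $g_{j-1}\circ\dots\circ g_0$ is defined on $[z_0-r_0,z_0+r_0]$ with absolute derivative between $d_j/2$ and $2d_j$. Indeed, the earlier images lie within $2r_i$ of $z_i$, so the logarithm of the derivative varies by at most $M\sum_ir_i\le\log2$.

For each root, fix a chain carrying $x_*$ to it and defined near $x_*$. Precompose this chain with powers of $g_*$. By Lemma 2.2, for every sufficiently small $r'$ we obtain a chain on $V$ that sends $x_*$ to $z_0$ and has absolute derivative between $cr'$ and $r'$. Take $r'=r/(2d_j)\le r_0/2$ and compose with $g_{j-1}\circ\dots\circ g_0$. This proves (A.2).

*Step 4: Counting.* Let $\mathcal N(r)$ be the largest size of an $r$-separated set of $r$-good points. Suppose, for a contradiction, that

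$$\mathcal N(r)\le Mr^{-s},\qquad0<r\le1. \tag{A.3}$$

Put $\eta=r_N/\rho(y)$. By (A.1), $r_j\le M\eta\rho(z_j)$ for $j\ge1$. If $M\eta\le1$, the points $z_j$, $j\ge1$, with $r\le r_j<2r$ are $r$-separated, because $|z_j-z_i|\ge\rho(z_j)\ge r_j$ for $i<j$. They are also $r$-good. Summing (A.3) over dyadic $r$ gives

$$\kappa=\sum_{j=1}^Nr_j\le M\eta^{1-s}.$$

Thus $\eta\ge c$ in all cases. Every $y$ of positive depth is therefore $r$-good for all $r\le c\rho(y)$.

List $O'$ in order of depth. For a nonroot $y$, let $\rho'(y)$ be its distance to the points listed before it. Then $\rho(y)\ge\min(\rho'(y),\varepsilon_0)\ge c\rho'(y)$. The points with $r\le\rho'(y)<2r$ are $r$-separated and $cr$-good, so there are at most $Mr^{-s}$ of them.

Given a small $r$, select the roots and the points with $\rho'(y)\ge r$. There are at most $Mr^{-s}$ selected points. Join every other point by a segment to a nearest predecessor in the list. The segments have total length at most $Mr^{1-s}$, and they connect each point to a selected one. Hence $O'$ lies in at most $Mr^{-s}$ intervals of total length at most $Mr^{1-s}$. It can then be covered by $Mr^{-s}$ intervals of length $r$, contrary to the choice of $\varepsilon$.

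*Step 5: The family.* We have shown that $r^s\mathcal N(r)$ is unbounded as $r\to0$. The chains belonging to an $r$-separated set of $r$-good points have disjoint images. Since $V$ is accessible, $X$ is a union of a fixed number of intervals, each with a chain into $V$. Discard the boundedly many images containing an endpoint of one of these intervals. A fixed proportion of the rest lie in a single interval.

Composing with the chain of that interval gives $q\ge c\mathcal N(r)$ chains from $V$ into $V$, with disjoint images and $cr\le|\gamma_i'|\le Mr$. Choose $r$ so that $Mr<1$ and $q(cr)^s\ge1$. By (2.4), the dimension $\delta$ of this family satisfies $\{q(cr)^\delta\}^N\le M$ for every $N$. Hence $\delta\ge s$. □

### Linearization of the penalized estimator

The last result is of the type developed by Cox and O'Sullivan (1990). It is stated in terms of $Q$, which is here not equivalent to the squared $L_2$ norm.

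Assume the setting of Theorem 3, and put

$$\nu=\mu^{-1/2m},\qquad|\phi|_\mu^2=Q(\phi)+\mu\|\phi^{(m)}\|^2.$$

Let $v_k=\bar y_k/\sum_{k'}\bar y_{k'}$, with $0/0=0$. Let $\bar M_k$ be $\bar N_k$ minus its compensator, as in Andersen and Gill (1982), and define

$$\xi(\phi)=\sum_k\int_0^1\Big(A_k\phi-\sum_{k'}v_{k'}A_{k'}\phi\Big)d\bar M_k.$$

Then $E\xi(\phi)^2\le MQ(\phi)/n$.

**LEMMA A.2.** *Let $(\theta_0,\lambda_0)\in\mathcal F$ possibly depend on $n$, with $\lambda_0=\exp(-\theta_0\circ x_1)$. Put $e_n^2=Q(\theta_0)+\nu/n$ and suppose $\nu e_n^2\to0$. Then $\theta_{n\mu}$ is the unique minimizer with probability tending to one. Uniformly in $\phi\in\Theta$,*

$$U(\theta_{n\mu},\phi)+\mu\langle\theta_{n\mu}^{(m)},\phi^{(m)}\rangle=\xi(\phi)+B(\phi)+O_p(\nu^{1/2}e_n^2)|\phi|_\mu. \tag{A.4}$$

*Here $U$ is a nonrandom symmetric bilinear form with $U(\phi,\phi)\asymp Q(\phi)$, and $|B(\phi)|\le MQ(\theta_0)^{1/2}|\phi|_\mu$.*

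PROOF. Lemma 2.4 with its parameter equal to one gives $\|\phi\|_m\le M\nu^m|\phi|_\mu$. Also $\|A_k\phi\|\le|\phi|_\mu$. Interpolation on each stage yields

$$\|(A_k\phi)'\|\le M\nu|\phi|_\mu,\qquad\|A_k\phi\|_\infty\le M\nu^{1/2}|\phi|_\mu. \tag{A.5}$$

The first derivative at zero is $Dl_n(0)\phi=-\xi(\phi)-B(\phi)$, where

$$B(\phi)=\sum_k\int_0^1\Big(A_k\phi-\sum_{k'}v_{k'}A_{k'}\phi\Big)\bar y_k\,(e^{A_k\theta_0}-1)\,dt.$$

This satisfies the stated bound. Write $\xi(\phi)=\sum_k\int A_k\phi\,(d\bar M_k-v_k\sum_{k'}d\bar M_{k'})$ and expand $A_k\phi$ in the cosine basis of each stage. By (A.5) and the Cauchy–Schwarz inequality,

$$E\sup_{|\phi|_\mu\le1}\xi(\phi)^2\le\frac Mn\sum_{j\ge0}(1+j^2/\nu^2)^{-1}\le\frac{M\nu}n.$$

The dual norm of $Dl_n(0)$ is thus $O_p(e_n)$.

The second derivative at zero is

$$D^2l_n(0)\phi\chi=\sum_{k<k'}\int_0^1(A_k\phi-A_{k'}\phi)(A_k\chi-A_{k'}\chi)\,v_kv_{k'}\,d\bar N.$$

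Define $U$ by replacing $\bar y_k$ and $\bar N$ by their expectations. The resulting measures have densities bounded away from zero and infinity, so $U(\phi,\phi)\asymp Q(\phi)$.

The processes $\bar y_k$ and $\bar N$ are uniformly within $O_p(n^{-1/2})$ of their Lipschitz means. The distribution function of $v_kv_{k'}\,d\bar N$ is therefore uniformly within $O_p(n^{-1/2})$ of its counterpart in $U$. By (A.5), the product of contrasts has supremum and total variation at most $M\nu|\phi|_\mu|\chi|_\mu$. Integration by parts gives

$$|D^2l_n(0)\phi\chi-U(\phi,\chi)|\le O_p(\nu n^{-1/2})|\phi|_\mu|\chi|_\mu.$$

At a general $\theta$, the weights $v_kv_{k'}$ are multiplied by factors between $\exp(\pm4\max_k\|A_k\theta\|_\infty)$. Since $\nu n^{-1/2}\le\nu^{1/2}e_n$, (A.5) shows that for each fixed $M_1$,

$$\sup_{|\theta|_\mu\le M_1e_n}|D^2l_n(\theta)\phi\chi-U(\phi,\chi)|\le O_p(\nu^{1/2}e_n)|\phi|_\mu|\chi|_\mu. \tag{A.6}$$

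With probability tending to one, the penalized criterion is therefore strongly convex on this ball, with a constant independent of $n$ and $M_1$. For large $M_1$, its values on the boundary exceed its value at zero with probability arbitrarily close to one. The criterion is globally convex, so on that event it has a unique minimizer, which lies in the ball. Thus $|\theta_{n\mu}|_\mu=O_p(e_n)$. Expanding the variational equation about zero and using (A.6) gives (A.4). □

## REFERENCES

ANDERSEN, P. K. and GILL, R. D. (1982). Cox's regression model for counting processes: A large sample study. *Ann. Statist.* **10** 1100–1120.

BISHOP, C. J. and JONES, P. W. (1997). Hausdorff dimension and Kleinian groups. *Acta Math.* **179** 1–39.

BOWEN, R. (1975). *Equilibrium States and the Ergodic Theory of Anosov Diffeomorphisms. Lecture Notes in Math.* **470**. Springer, Berlin.

BOWEN, R. (1979). Hausdorff dimension of quasi-circles. *Publ. Math. Inst. Hautes Études Sci.* **50** 11–25.

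BROWN, L., CAI, T., ZHANG, R., ZHAO, L. and ZHOU, H. (2010). The root–unroot algorithm for density estimation as implemented via wavelet block thresholding. *Probab. Theory Related Fields* **146** 401–433.

CHEN, K., GUO, S., SUN, L. and WANG, J.-L. (2010). Global partial likelihood for nonparametric proportional hazards models. *J. Amer. Statist. Assoc.* **105** 750–760.

COHEN, A., DAUBECHIES, I. and VIAL, P. (1993). Wavelets on the interval and fast wavelet transforms. *Appl. Comput. Harmon. Anal.* **1** 54–81.

COX, D. D. and O'SULLIVAN, F. (1990). Asymptotic analysis of penalized likelihood and related estimators. *Ann. Statist.* **18** 1676–1695.

COX, D. R. (1972). Regression models and life tables (with discussion). *J. Roy. Statist. Soc. Ser. B* **34** 187–220.

DE MELO, W. and VAN STRIEN, S. (1993). *One-Dimensional Dynamics.* Springer, Berlin.

FAN, J., GIJBELS, I. and KING, M. (1997). Local likelihood and local partial likelihood in hazard regression. *Ann. Statist.* **25** 1661–1690.

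HE, W., JIAO, Y. and XU, D. (2023). On the dimension theory of random walks and group actions by circle diffeomorphisms. Preprint.

HUANG, J. Z., KOOPERBERG, C., STONE, C. J. and TRUONG, Y. K. (2000). Functional ANOVA modeling for proportional hazards regression. *Ann. Statist.* **28** 961–999.

JOHNSTONE, I. M. and RAIMONDO, M. (2004). Periodic boxcar deconvolution and Diophantine approximation. *Ann. Statist.* **32** 1781–1804.

LINTON, O. B., NIELSEN, J. P. and VAN DE GEER, S. (2003). Estimating multiplicative and additive hazard functions by kernel methods. *Ann. Statist.* **31** 464–492.

LIVŠIC, A. N. (1972). Cohomology of dynamical systems. *Math. USSR-Izv.* **6** 1278–1301.

MAULDIN, R. D. and URBAŃSKI, M. (1996). Dimensions and measures in infinite iterated function systems. *Proc. London Math. Soc.* (3) **73** 105–154.

NELSON, W. (1990). *Accelerated Testing: Statistical Models, Test Plans, and Data Analyses.* Wiley, New York.

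O'SULLIVAN, F. (1993). Nonparametric estimation in the Cox model. *Ann. Statist.* **21** 124–145.

PENSKY, M. and SAPATINAS, T. (2011). Multichannel boxcar deconvolution with growing number of channels. *Electron. J. Stat.* **5** 53–82.

SACKSTEDER, R. (1965). Foliations and pseudogroups. *Amer. J. Math.* **87** 79–102.

SCHWARTZ, A. J. (1963). A generalization of a Poincaré–Bendixson theorem to closed two-dimensional manifolds. *Amer. J. Math.* **85** 453–458.

TSYBAKOV, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer, New York.

UNDERWOOD, W. G., REEVE, H. W. J., FENG, O. Y., LAMBERT, S. A., MUKHERJEE, B. and SAMWORTH, R. J. (2025). Upgrading survival models with CARE. Preprint, arXiv:2506.23870.
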